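# A characterization of weight-based subdivision rules ensuring convergence of the simplicial algorithm for penalized DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine all convergent subdivision rules for the simplicial algorithm among those which compute the subdivision point solely from the barycentric weights of the relaxed solution. The setting is DC maximization with penalized, possibly nonconvex, constraints, under a condition that holds whenever the convex part of the objective is strictly convex. A rule is convergent if and only if it keeps zero weights at zero and keeps intermediate weights uniformly away from zero. Hence every convergent rule of this kind generates exactly as many subsimplices as ω-subdivision. We also show that ω-subdivision and, under strict convexity, ω-k-section converge in this setting without any bisection safeguard. For convex maximization over polytopes of dimension at least $288k^3$, we prove that no symmetric weight-based rule with at most $k$ subsimplices is convergent.

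**Key words:** Global optimization, DC programming, branch-and-bound, simplicial algorithm, ω-subdivision.

## 1 Introduction

Since Horst [1] introduced the simplicial algorithm in 1976, a basic question has been which subdivision rules make it converge. The answers have taken the form of sufficient conditions, such as the exhaustiveness of Thoai–Tuy [11] and the nondegeneracy of Tuy [13] (see also [2]). The ω-subdivision rule, which goes back to Tuy [12], splits a cell at the solution of its relaxed problem and is not exhaustive. Its convergence over polytopes was established by Jaumard–Meyer [3] and Locatelli [7] for cones, and by Locatelli–Raber [8] for simplices. Raber [9] treated DC (difference of convex) constraints using a modified version of the rule. Kuno–Buckland [5], Kuno–Ishihama [6] and Kuno [4] modified the relaxation instead. In particular, Kuno–Ishihama used a penalized linear program to justify ω-k-section, which generates at most $k$ subsimplices, for strictly convex maximization over a polytope.

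The two rules compared in [6] use different information. While ω-subdivision needs only the weights $\lambda$ returned by the relaxation, ω-k-section also compares Euclidean distances over all $k$-subsets of the support of $\lambda$. One would like to avoid this search, for instance by bisecting the edge with the two largest weights. This leads us to ask which functions of $\lambda$ are convergent rules.

In this paper, we answer that question for penalized DC programs satisfying assumptions (A1)–(A3) below. The condition is necessary and sufficient, and requires no continuity or symmetry of the rule. We know of no earlier characterization of this kind. In Section 2, we describe the problem and state the characterization. In Section 3, we prove sufficiency by developing the bounded-multiplier argument of [5, 6]. In Section 4, we prove necessity by constructing an instance on which a given rule follows a prescribed infinite path. In Section 5, we show that weight-based rules with few subsimplices still fail for strictly convex objectives, and, if they are symmetric and the dimension is large, over polytopes. Section 6 states what remains open.

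## 2 DC maximization and the simplicial algorithm

Let $\Delta^1$ be an $n$-simplex in an open convex set $S\subset\mathbb R^n$. We consider

$$
\text{maximize}\quad F(x)=f(x)+\theta\bigl(x,f_1(x),\dots,f_m(x)\bigr)\quad\text{subject to}\quad x\in\Delta^1, \tag{1}
$$

where $m\ge0$, under the following assumptions:

**(A1)** The functions $f,f_1,\dots,f_m:S\to\mathbb R$ are convex.

**(A2)** The function $\theta:S\times\mathbb R^m\to\mathbb R$ is concave, and nondecreasing in its last $m$ arguments.

**(A3)** Each $f_q$ is affine on every segment of $\Delta^1$ on which $f$ is affine.

Assumption (A3) holds if $m=0$ or $f$ is strictly convex.

To see the scope of (1), consider maximizing $f-h$ over $\Delta^1$ subject to $f_q\ge h_q$, $q=1,\dots,m$, with all functions convex. The standard device of adding $\|x\|^2$ to both $f$ and $h$ secures (A3). For $M>0$, put

$$\theta(x,z)=-h(x)-M\max\{0,\,h_1(x)-z_1,\dots,h_m(x)-z_m\}.$$

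Suppose the program is feasible. An $\varepsilon$-optimal solution of (1) then has objective value at least the optimum minus $\varepsilon$. It violates the constraints by at most $(\Omega+\varepsilon)/M$, where $\Omega$ is the oscillation of $f-h$ on $\Delta^1$. No constraint qualification is needed.

### OUTLINE OF THE ALGORITHM

Let $\Sigma=\{\lambda\in\mathbb R^{n+1}\mid\lambda\ge0,\ \sum_j\lambda_j=1\}$ and $Y(x)=(x,f_1(x),\dots,f_m(x))$. For an $n$-simplex $\Delta\subset\Delta^1$ with vertices $v_1,\dots,v_{n+1}$, we replace the convex functions by their affine interpolants and solve

$$
\beta(\Delta)=\max_{\lambda\in\Sigma}\ \Bigl\{\sum_j\lambda_jf(v_j)+\theta\Bigl(\sum_j\lambda_jY(v_j)\Bigr)\Bigr\}. \tag{2}
$$

This is a concave maximization problem, and $\beta(\Delta)\ge\max_\Delta F$. An optimal $\lambda$ gives the point $\omega=\sum_j\lambda_jv_j$, which is used to update the incumbent value $\alpha$.

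For a tolerance $\varepsilon>0$, every simplex with $\beta(\Delta)\le\alpha+\varepsilon$ is discarded. If none remains, the incumbent is $\varepsilon$-optimal and the algorithm terminates. Otherwise, some remaining simplex is subdivided via a point $u=\sum_j\varphi_jv_j$, $\varphi\in\Sigma$, into

$$
\operatorname{conv}\{v_1,\dots,v_{j-1},u,v_{j+1},\dots,v_{n+1}\},\qquad j\in\operatorname{supp}\varphi, \tag{3}
$$

where $\operatorname{supp}\varphi=\{j\mid\varphi_j>0\}$. The new vertex takes the position of the one it replaces.

### WEIGHT-BASED RULES

Let $\Sigma'$ be $\Sigma$ without its vertices. If the optimal $\lambda$ is a vertex of $\Sigma$, then $\beta(\Delta)=F(\omega)$ and $\Delta$ is discarded. We therefore define a *weight-based rule* as an arbitrary map $\varphi:\Sigma'\to\Sigma'$, which prescribes $u=\sum_j\varphi_j(\lambda)v_j$. The identity map is ω-subdivision.

A rule is *convergent* if the algorithm terminates for every instance of (1) and every $\varepsilon>0$, however the simplices and the optimal solutions of (2) are selected. A rule *fails* on an instance if, for some $\varepsilon>0$, the algorithm does not terminate under any such selection.

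**Theorem 2.1.** *A weight-based rule $\varphi$ is convergent for the problems (1) satisfying (A1)–(A3) if and only if both of the following hold:*

**(R1)** $\operatorname{supp}\varphi(\lambda)\subset\operatorname{supp}\lambda$ *for every* $\lambda\in\Sigma'$;

**(R2)** $\inf\{\varphi_j(\lambda)\mid\lambda\in\Sigma',\ \eta\le\lambda_j\le1-\eta\}>0$ *for every $j$ and every* $\eta\in(0,1/2]$.

*If either condition is violated, the rule fails on an instance with $m\le1$.*

Together, these conditions imply $\operatorname{supp}\varphi(\lambda)=\operatorname{supp}\lambda$. Since the set of weights in (R2) is compact, we obtain the following.

**Corollary 2.2.** *A convergent weight-based rule generates $|\operatorname{supp}\lambda|$ subsimplices at every $\lambda\in\Sigma'$. A continuous weight-based rule is convergent if and only if it preserves supports.*

## 3 Behavior of nested simplices

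The next lemma plays the role of Lemmas 3.2 and 3.4 in [6]. With nonconvex constraints, the convex part of the Lagrangian changes from one simplex to another, so we retain only properties that hold uniformly.

**Lemma 3.1.** *Each instance of (1) has a constant $C>0$ with the following property. For any $\Delta\subset\Delta^1$ and any optimal $\lambda$ of (2), there is a $C$-Lipschitz function $\psi$ on $\Delta^1$ such that $\psi-f$ is convex, $\psi\le0$ on $\Delta$, and $\psi(v_j)=0$ for $j\in\operatorname{supp}\lambda$.*

*Proof.* By the optimality condition and the chain rule [10, Theorems 27.4, 23.8 and 23.9], there is a supergradient $(p,\mu)$ of $\theta$ at $\sum_j\lambda_jY(v_j)$ such that $\lambda$ maximizes $\sum_j\lambda_jL(v_j)$ over $\Sigma$, where

$$L(x)=f(x)+p\cdot x+\sum_q\mu_qf_q(x).$$

By (A2), we have $\mu\ge0$. Thus $\psi=L-\max_jL(v_j)$ has the required convexity and signs. The supergradients of $\theta$ are bounded on the compact set $\operatorname{conv}Y(\Delta^1)$, and $f,f_q$ are Lipschitz on $\Delta^1$ [10, Theorems 24.7 and 10.4]. This gives $C$. □

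Consider a finite or infinite sequence $\Delta^1\supset\Delta^2\supset\cdots$, where $\Delta^{i+1}$ results from subdividing $\Delta^i$ via $u^i=\sum_j\varphi^i_jv^i_j$. Let $\lambda^i$ be optimal in (2) for $\Delta^i$, and define the *gap*

$$\gamma^i=\sum_j\varphi^i_jf(v^i_j)-f(u^i)\ge0 .$$

Theorem 3.5 of [6] shows $\liminf\gamma^i=0$ in the polyhedral setting. We can bound the total number of large gaps.

**Theorem 3.2.** *Assume (A1) and (A2), and let $d$ be the diameter of $\Delta^1$. If $\operatorname{supp}\varphi^i\subset\operatorname{supp}\lambda^i$ for all $i$, then for every $\delta>0$,*

$$|\{i\mid\gamma^i>\delta\}|\le n\,\lceil\sqrt n\,Cd/\delta\rceil^n. \tag{4}$$

*Proof.* Fix $r$ with $\gamma^r>\delta$, and let $s<r$ satisfy $\|u^s-u^r\|\le\delta/C$. Suppose that $u^s$ is a vertex with positive weight in $\lambda^t$ for some $s<t\le r$. The function $\psi$ of Lemma 3.1 for $\Delta^t$ then vanishes at $u^s$. On the other hand, since $\psi-f$ is convex and $\Delta^r\subset\Delta^t$,

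$$\psi(u^r)\le\sum_j\varphi^r_j\psi(v^r_j)-\gamma^r<-\delta .$$

This contradicts the Lipschitz bound.

Only vertices of positive weight can be replaced. Hence $u^s$ keeps its position through step $r$ and has weight zero in $\lambda^r$. Different such $s$ occupy different positions. Since $\lambda^r$ has at least two positive coordinates, there are at most $n-1$ such $s$.

Consequently, a set of diameter $\delta/C$ contains $u^i$ for at most $n$ indices with $\gamma^i>\delta$. Covering $\Delta^1$ with $\lceil\sqrt n\,Cd/\delta\rceil^n$ cubes of that diameter proves (4). □

We recall the ω-k-section rule of [6], where $k\ge2$. Let $J=\operatorname{supp}\lambda$. For each $K\subset J$ of size $\min\{k,|J|\}$, put

$$u_K=\sum_{j\in K}\lambda_jv_j\Big/\sum_{j\in K}\lambda_j,\qquad\rho_K=\min_{j\in K}\|v_j-u_K\|.$$

The rule subdivides via a point $u_K$ with the largest $\rho_K$.

**Theorem 3.3.** *Under (A1)–(A3), the algorithm terminates for every $\varepsilon>0$ if it uses a weight-based rule satisfying (R1) and (R2). If $f$ is strictly convex, it also terminates with ω-k-section.*

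*Proof.* Every subdivided simplex satisfies $\beta(\Delta)-F(\omega)>\varepsilon$. It suffices to show that this forces the gap to exceed some $\delta>0$ independent of $\Delta$. Then (4) bounds the depth of the tree, which is therefore finite.

Suppose instead that the gaps of some sequence of such simplices tend to zero. Passing to a subsequence, we may assume that their vertices, optimal weights and subdivision weights converge to $v^0_j$, $\lambda^0$ and $\varphi^0$. Then

$$\sum_j\lambda^0_jf(v^0_j)+\theta\Bigl(\sum_j\lambda^0_jY(v^0_j)\Bigr)\ge F\Bigl(\sum_j\lambda^0_jv^0_j\Bigr)+\varepsilon. \tag{5}$$

Equality holds in Jensen's inequality for the weights $\varphi^0$, so $f$ is affine on $E=\operatorname{conv}\{v^0_j\mid\varphi^0_j>0\}$.

Consider a weight-based rule. By (5), $\lambda^0$ is not a vertex of $\Sigma$. Hence (R2) gives $\operatorname{supp}\lambda^0\subset\operatorname{supp}\varphi^0$. By (A3), both $f$ and $Y$ are affine on $E$, which contradicts (5).

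For ω-k-section, we may assume that $J$ and the selected $K$ are constant. By (5), there are $a,b\in\operatorname{supp}\lambda^0$ with $v^0_a\ne v^0_b$. Take a candidate set $K'$ containing $a$ and $b$. By strict convexity, the gap at $u_{K'}$ has a positive limit. Lemma 3.1 shows that this gap is at most $-\psi(u_{K'})\le C\rho_{K'}\le C\rho_K$. Thus the limit of $u_K$ differs from every $v^0_j$, $j\in K$. Hence $E$ is not a single point, contrary to strict convexity. □

Assumption (A3) cannot be dropped. Take the triangle with vertices $(-2,0)$, $(2,0)$, $(0,t)$, where $0<t\le1/2$, and let

$$f=x_2,\qquad f_1=x_1^2,\qquad\theta(x,z)=-|x_1|-\max\{0,1-z\}.$$

Then $F\le-1/2$, whereas (2) has a positive value and the unique solution $\omega=(0,3t/4)$. Thus ω-subdivision generates triangles of the same form forever.

## 4 Construction of nonterminating instances

From now on, $x_1,\dots,x_{n+1}$ denote the barycentric coordinates of $x$ with respect to $\Delta^1$. A *path* of a rule $\varphi$ is an infinite sequence $(\Delta^t,\lambda^t)$ in which $\Delta^{t+1}$ is one of the subsimplices (3) given by $\varphi(\lambda^t)$. We write $\omega^t=\sum_j\lambda^t_jv^t_j$, and $g^t$ for the affine interpolant of $f$ on $\Delta^t$.

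The weights on a path are not yet required to solve any relaxation. The next lemma makes them do so. It adapts Rockafellar's construction of a convex function from a cyclically monotone relation [10, Theorem 24.8].

**Lemma 4.1.** *Let a path of $\varphi$ and a convex function $f:\mathbb R^n\to\mathbb R$ be given, such that the coefficients of the $g^t$ are bounded. Let $\beta_t\ge0$ be bounded, let $\kappa_t\in[1,2]$, and put*

$$T(s,r)=\beta_s-\beta_r-\kappa_s(g^s-g^r)(\omega^r).$$

*Suppose that*

$$\inf_{r\ne s}T(s,r)>0\ \text{ for every }s,\qquad\delta:=\inf_t\,(g^1-f)(\omega^t)>\beta_1. \tag{6}$$

*Then $\varphi$ fails on an instance of (1) with $m=1$ and $f_1=f$. If all $\kappa_t=1$, we can take $m=0$.*

*Proof.* Choose $e_s\in(0,1]$ with $e_sd\le\inf_{r\ne s}T(s,r)$, and define

$$\Theta(x,z)=\inf_s\bigl\{\beta_s+\kappa_s(z-g^s(x))-e_s\|x-\omega^s\|\bigr\}-\max\{0,\,\delta+f(x)-g^1(x)\}.$$

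The function $\theta(x,z)=\Theta(x,z)-z$ is finite, concave and nondecreasing in $z$. It is independent of $z$ if all $\kappa_t=1$. Thus (A1)–(A3) hold.

The relaxation on $\Delta^r$ maximizes $\Theta(x,g^r(x))$. The term $s=r$ bounds this by $\beta_r-e_r\|x-\omega^r\|$. At $x=\omega^r$, the maximum in the definition of $\Theta$ is zero, and each term with $s\ne r$ is at least $\beta_r+T(s,r)-e_sd\ge\beta_r$. Hence $\lambda^r$ is the unique optimal solution, and $\beta(\Delta^r)=\beta_r\ge0$.

Since $f\le g^1$ on $\Delta^1$, the term $s=1$ gives

$$F\le\beta_1+\kappa_1(f-g^1)-(\delta+f-g^1)\le\beta_1-\delta<0 .$$

For $\varepsilon<\delta-\beta_1$, no simplex of the path can be discarded. □

We are now in a position to complete the characterization.

*Proof of Theorem 2.1.* Sufficiency is contained in Theorem 3.3.

Suppose (R1) is violated, so that $\varphi_j(\lambda)>0=\lambda_j$ for some $\lambda\in\Sigma'$ and $j$. Let $\omega$ be the point of $\Delta^1$ with weights $\lambda$. Take $m=0$, $f=\|x\|^2$ and $\theta=-M\|x-\omega\|$, where $M>\|\nabla g^1\|$. Then $\omega$ is the unique maximizer of $g^1+\theta$, and $\max_{\Delta^1}F<g^1(\omega)$. Replacing the $j$th vertex does not raise the interpolant on the subsimplex, and leaves its value at $\omega$ unchanged. The same $\lambda$ and the same bound therefore recur forever.

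Suppose now that (R1) holds and (R2) is violated. There are an index $b$, a number $\eta\in(0,1/2]$ and a sequence of weights along which $\eta\le\lambda_b\le1-\eta$ and $\varphi_b(\lambda)\to0$. After passing to a subsequence, there is an index $l\ne b$ such that $\varphi_l(\lambda)\ge1/(n+1)$, $\varphi_l(\lambda)$ converges, and $\lambda_l$ is monotone. By (R1), $\lambda_l>0$.

We choose $\lambda^1,\lambda^2,\dots$ as a further subsequence, write $\varphi^t=\varphi(\lambda^t)$, and always replace the $l$th vertex. Let $v^t$ be that vertex of $\Delta^t$, and let $y_t=x_l(v^t)$, so that $y_{t+1}=\varphi^t_ly_t$. Put $c=\eta/32$ and require $\varphi^t_b\le c(2n+2)^{-t}$. Then

$$x_b(v^t)/y_t=\sum_{s<t}\varphi^s_b/y_{s+1}\le c. \tag{7}$$

Take $f=x_b^2-x_b+cx_l^2$. It vanishes at the $n$ fixed vertices, so $g^t=\sigma_tx_l$ with $\sigma_t=f(v^t)/y_t$. By (7), $|\sigma_t|\le c$. Since $0<\varphi^t_l<1$, the term $cx_l^2$ gives $f(v^{t+1})<\varphi^t_lf(v^t)$. Hence $d_t:=\sigma_t-\sigma_{t+1}>0$.

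Let $a_t=x_l(\omega^t)=\lambda^t_ly_t$. We shall choose $B_t\in[0,2]$ and set $\beta_s=\sum_{t\ge s}d_tB_t$. Then $\beta_1\le4c=\eta/8$. By (7), $\eta\le x_b(\omega^t)\le1-\eta/2$. Since $g^1-f\ge x_b(1-x_b)$ on $\Delta^1$, we get $\delta\ge\eta/4$. This is the second condition in (6). For the first, note that

$$T(s,r)=\begin{cases}\sum_{t=s}^{r-1}d_t(B_t-\kappa_sa_r),&r>s,\\[2pt]\sum_{t=r}^{s-1}d_t(\kappa_sa_r-B_t),&r<s.\end{cases} \tag{8}$$

*Case 1: $\lambda_l$ is nonincreasing, or $\lim\varphi_l(\lambda)<1$.* After dropping finitely many terms of the original sequence, we have $\varphi^t_l\lambda^{t+1}_l<\lambda^t_l$. Thus $a_t$ is strictly decreasing. Take $\kappa_t=1$ and $B_t=(a_t+a_{t+1})/2$. Every summand in (8) is positive. For $r>s$, the first is at least $d_s(a_s-a_{s+1})/2$. Hence (6) holds.

*Case 2: $\lambda_l$ increases to some $\lambda^*>0$, and $\varphi_l(\lambda)\to1$.* Once $v^t$ is fixed, taking $\lambda^t$ far enough along the sequence makes $v^{t+1}$ arbitrarily close to $v^t$. We can therefore also require

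$$d_t\le d_{t-1}/2\quad(t\ge2),\qquad\min\{\varphi^t_l,\ \lambda^t_l/\lambda^*\}\ge1-2^{-t-6}.$$

Then $a=\lim a_t$ is positive. From $a_t/a=(\lambda^t_l/\lambda^*)/\prod_{s\ge t}\varphi^s_l$, we obtain $|a_t-a|\le2^{-t-4}a$. Take

$$\kappa_t=2-2^{1-t},\qquad B_t=a(\kappa_t+\kappa_{t+1})/2 .$$

For $s\le t<r$, we have $B_t-\kappa_sa_r\ge2^{-s-2}a$, and so $T(s,r)\ge2^{-s-2}ad_s$. For $r\le t<s$, we have $\kappa_sa_r-B_t\ge(2^{-t-1}-2^{-r-3})a$. Since $\sum_{t\ge r}d_t\le2d_r$, this gives $T(s,r)\ge2^{-r-2}ad_r$. Again (6) holds.

In both cases, Lemma 4.1 shows that the rule fails. □

### THE ROLE OF THE PENALTY

Over polytopes, ω-subdivision converges without a penalty [8]. This is no longer so for general convex constraints, and changing the function $\varphi$ does not help.

**Proposition 4.2.** *Let $n\ge2$. Suppose that (1) may have an additional constraint $x\in D$, with $D$ compact and convex, which is imposed in (2) as $\sum_j\lambda_jv_j\in D$. Then every weight-based rule fails on some instance.*

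*Proof.* By Theorem 2.1 with $D=\Delta^1$, we may assume that the rule preserves supports. Let $\theta=0$ and $f=x_1+\sum_j(x_j^2-x_j)$. We choose each $\omega^t$ in the interior of $\Delta^t$ and always replace the last vertex. By strict convexity, $g^t=x_1-s_tx_{n+1}$ with $0=s_1<s_2<\cdots$.

Let $\omega^t$ have $x_1=p_t$, $x_{n+1}=q_t$, and all other coordinates equal. Given $\Delta^t$, choose $q_t>0$ smaller than its predecessor, with $(s_t+1)q_t\le2^{-t}/6$. Take it so small that $\omega^t$ is interior to $\Delta^t$ for any $p_t\in[1/3,1/2]$. Set $p_1=1/2$ and

$$p_{t+1}=p_t-s'_t(q_t-q_{t+1}),\qquad s_t<s'_t<\min\{s_{t+1},s_t+1\}.$$

Then $p_t\in[1/3,1/2]$ for all $t$. The difference

$$g^t(\omega^r)-g^t(\omega^{r+1})=(s'_r-s_t)(q_r-q_{r+1})$$

is negative for $r<t$ and positive for $r\ge t$. Hence $\omega^t$ is the unique maximizer of $g^t$ on the closed convex hull $D$ of all the $\omega^r$, and its value is at least $\lim p_r\ge1/3$. However, $f\le x_1^2\le1/4$ on $D$. □

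## 5 Rules generating fewer subsimplices

The convergence of ω-k-section in [6] assumes a strictly convex objective and a polyhedral feasible set. We now examine whether these restrictions allow a weight-based rule to generate few subsimplices.

### STRICTLY CONVEX OBJECTIVE FUNCTIONS

**Theorem 5.1.** *If a weight-based rule has $\operatorname{supp}\varphi(\lambda)\ne\operatorname{supp}\lambda$ for a single $\lambda\in\Sigma'$, it fails on an instance of (1) with $m=0$ and $f$ strictly convex.*

*Proof.* The instance used above for a violation of (R1) is of this kind. We may therefore assume that $K=\operatorname{supp}\varphi(\lambda)$ is a proper subset of $\operatorname{supp}\lambda$. Write $\varphi_j=\varphi_j(\lambda)$. Choose $a\in K$ with the largest $\varphi_a$, and then $l\in K'=K\setminus\{a\}$ with the largest $\lambda_l/\varphi_l$.

We use a path with $\lambda^t=\lambda$, divided into *stages*. If $K'=\{l\}$, a stage is one replacement of the $l$th vertex. Otherwise, a stage replaces first the $j$th and then the $l$th vertex, where $j$ runs cyclically through $K'\setminus\{l\}$. Let $\pi x=(x_j)_{j\in K'}$. Since $\varphi_a>0$ and every position in $K'$ is replaced infinitely often, $\pi\Delta^t$ shrinks to $\{0\}$.

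Let $L^t$ be the $l$th barycentric coordinate function of $\Delta^t$. It vanishes at the fixed vertices, so the choice of $l$ gives

$$L^t(\omega^r)\le(\lambda_l/\varphi_l)L^t(u^r),\qquad r\ge t. \tag{9}$$

For the $i$th stage, ending with step $t$, put

$$P_i=\max\{0,\,(L^t-\varphi_l)/(1-\varphi_l)\}.$$

This convex function vanishes on $\Delta^{t+1}$. We assign positive numbers $\beta^{(i)}_s\le1$ to the steps of this stage, and zero to all other steps. Let $T_i$ be the function $T$ formed with $P_i$, $\beta^{(i)}$ and $\kappa=1$. We claim that the numbers can be chosen so that

$$\inf\{T_i(s,r)\mid s\ne r,\ \min\{s,r\}\text{ belongs to stage }i\}>0. \tag{10}$$

For a stage of one step $t$, the interpolant of $P_i$ is $L^t$. We have $L^t(\omega^t)=\lambda_l$ and $L^t(\omega^r)\le\lambda_l\varphi_l$ for $r>t$. Any $\beta^{(i)}_t\in(\lambda_l\varphi_l,\lambda_l)$ gives (10).

Consider a stage of two steps $s,s+1$, replacing positions $j,l$. Since $L^{s+1}(v^s_j)=-\varphi_l/\varphi_j<0$, the interpolants of $P_i$ are $L^s$ and $L^{s+1}$. We have $L^s(\omega^s)=L^{s+1}(\omega^{s+1})=\lambda_l$, and

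$$L^s(\omega^{s+1})=\lambda_l+\lambda_j\varphi_l,\qquad L^{s+1}(\omega^s)=\lambda_l-\lambda_j\varphi_l/\varphi_j. \tag{11}$$

Induction on $r\ge s+2$ gives the following bounds at the vertices of $\Delta^r$:

- $L^s$ is at most $\varphi_l(1+\varphi_j)$ in position $l$, and at most $\varphi_l$ elsewhere. Hence $L^s(u^r)\le\varphi_l(1-\varphi_a+\varphi_l\varphi_j)<\varphi_l$.
- $L^{s+1}$ is at most $\varphi_l(1-\varphi_a)$ in position $j$, and at most $\varphi_l$ elsewhere. Hence $L^{s+1}(u^r)\le\varphi_l(1-\varphi_a-\varphi_a\varphi_j)$.

By (9) and the choices of $a$ and $l$,

$$\sup_{r\ge s+2}L^s(\omega^r)<\lambda_l,\qquad\sup_{r\ge s+2}L^{s+1}(\omega^r)<\lambda_l(1-\varphi_j)\le\lambda_l-\lambda_j\varphi_l. \tag{12}$$

Take $\beta^{(i)}_s=\lambda_l-\zeta$ and $\beta^{(i)}_{s+1}=\lambda_l-\lambda_j\varphi_l-2\zeta$. By (11),

$$T_i(s,s+1)=\zeta,\qquad T_i(s+1,s)=\lambda_j\varphi_l(1/\varphi_j-1)-\zeta .$$

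For $t\in\{s,s+1\}$ and $r\ge s+2$, we have $T_i(t,r)=\beta^{(i)}_t-L^t(\omega^r)$ and $T_i(r,t)=\lambda_l-\beta^{(i)}_t$. Together with (12), this proves (10) for small $\zeta>0$.

Now add to $P_i$ a positive multiple of $\operatorname{dist}(\pi x,\pi\Delta^{t+1})^2$, where $t$ is the last step of the stage. This changes only finitely many interpolants, so (10) persists if the multiple is small. Define

$$f=\sum_{j\notin K}(x_j^2-x_j)+\sum_i\epsilon_iP_i,\qquad\beta_t=\sum_i\epsilon_i\beta^{(i)}_t .$$

The first sum vanishes at every vertex on the path, so $T=\sum_i\epsilon_iT_i$. Each $T_i$ is bounded, and vanishes when both arguments come after stage $i$.

Choose $\epsilon_i>0$ decreasing so fast that $\sum_{i'>i}\epsilon_{i'}\sup|T_{i'}|$ is less than $\epsilon_i$ times the infimum in (10). This gives the first condition in (6). We may also require that the series for $f$ converge locally uniformly, and that the coefficients of $g^t$ be bounded.

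For $b\in\operatorname{supp}\lambda\setminus K$, we have $(g^1-f)(\omega^t)\ge\lambda_b(1-\lambda_b)$. Thus the second condition in (6) holds if $\epsilon_1$ is small, and Lemma 4.1 applies.

Finally, suppose $f$ is affine on a segment. Then each of its convex summands is affine there. Hence $x_j$ is constant for $j\notin K$. Moreover, $\|\pi x\|^2$, the limit of the squared distances, is affine, so $\pi x$ is constant. The segment is therefore a point, and $f$ is strictly convex. □

### POLYHEDRAL FEASIBLE SETS

We turn to maximizing a convex function $f$ over a polytope $D\subset\Delta^1$. The usual relaxation maximizes the interpolant of $f$ over $D\cap\Delta$. The relaxation of [6], for an interior point $o$ of $D$, is

$$\max\Bigl\{\sum_j\lambda_jf(v_j)-M\tau\ \Bigm|\ \sum_j\lambda_jv_j+\tau o\in D,\ \sum_j\lambda_j+\tau=1,\ \lambda\ge0,\ \tau\ge0\Bigr\}. \tag{13}$$

A weight-based rule is *symmetric* if it commutes with permutations at every $\lambda$ whose positive coordinates are distinct. Ties may be broken arbitrarily.

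**Theorem 5.2.** *Let $k\ge2$ and $n\ge288k^3$. Every symmetric weight-based rule generating at most $k$ subsimplices fails for some convex function $f$ and some polytope $D$ with nonempty interior. This holds for the usual relaxation, and for (13) with all sufficiently large $M$. If $k=2$, then $f$ can be taken strictly convex.*

*Proof.* We construct a periodic path whose points $\omega^t$ lie on finitely many segments, and then certify their optimality.

*The path.* Let $N=12k$. Fix $\lambda$ with exactly $N$ positive coordinates, all distinct and in $[0.99/N,1.01/N]$. By symmetry, $\varphi=\varphi(\lambda)$ takes a single value on the zero coordinates of $\lambda$. There are more than $k$ of these, so $K=\operatorname{supp}\varphi\subset\operatorname{supp}\lambda$. Choose $l\in K$ with $\varphi_l\ge1/k$.

Let $p=N-|K|\ge11k$ and $w_0=N\lambda_l$. Let $w_1,\dots,w_p$ be the numbers $N\lambda_j$, $j\in\operatorname{supp}\lambda\setminus K$. Put

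$$W=\sum_{i=1}^pw_i,\qquad R=N\sum_{j\in K}\lambda_j,\qquad V=\sum_{i=0}^p2^{-i^2}w_i .$$

Then $R/W<0.093$ and $1.54<V<1.59$.

Let $G=2p^2+1\le288k^2$. Select $G$ disjoint groups of vertices of the initial simplex, written $\{e_{q,j}\mid j\in K\}$ with $q$ taken modulo $G$. Let $y_q$ be the barycentric coordinate of $e_{q,l}$, and $z_q$ the sum of the coordinates of group $q$. For $s\ge0$, define

$$v_s=\varphi_l^{\lfloor s/G\rfloor}e_{s,l}+\frac{1-\varphi_l^{\lfloor s/G\rfloor}}{1-\varphi_l}\sum_{j\in K\setminus\{l\}}\varphi_je_{s,j}.$$

In this proof, we count steps from zero, so the initial simplex is $\Delta^0$. Let $\Delta^t$ have $v_t,\dots,v_{t+G-1}$ in place of the vertices $e_{q,l}$, and let

$$\omega^t=\frac1N\sum_{i=0}^pw_iv_{t+i^2}+\sum_{j\in K\setminus\{l\}}\lambda_je_{t,j}.$$

The weights of $\omega^t$ are a permutation of $\lambda$. The rule thus subdivides via $v_{t+G}$, and $\Delta^{t+1}$ is one of the resulting subsimplices.

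For $0\le s<G$, the points $\omega^s,\omega^{s+G},\dots$ lie on the segment $I_s$ joining $\omega^s$ to their limit. Let $D_0$ be the convex hull of these $G$ segments.

*The objective.* Define $\rho>1$ by $\varphi_l^\rho=2^{-G}$, and let

$$f=\sum_{q=0}^{G-1}2^{-q}|y_q|^\rho+\Lambda\sum_z(z^2-z).$$

Here $z$ runs through the $z_q$ and the coordinates of all vertices outside the groups. Then $f(v_s)=2^{-s}$, and $f$ vanishes at the fixed vertices.

On each $I_s$, the last sum is a negative constant. For large $\Lambda$, convexity therefore gives $f<0$ on $D_0$. If $k=2$, the functions $y_q$ and $z$ determine $x$, so $f$ is strictly convex.

*Optimality.* Fix $t$. For $0\le q<G$, let $\hat y_q=y_{t+q}/\varphi_l^{\lfloor(t+q)/G\rfloor}$, which is the weight of $v_{t+q}$ in $\Delta^t$. Then $2^tg^t=\sum_q2^{-q}\hat y_q$. Set

$$\xi_0=0,\qquad\xi_q=V/W\quad(q=1,4,\dots,p^2),\qquad\xi_q=1.2/W\quad\text{otherwise},$$

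and define

$$A=\sum_q\xi_qz_{t+q},\qquad H=\sum_q(\xi_q-2^{-q})\hat y_q .$$

Since $z_{t+q}\ge\hat y_q$ on $\Delta^t$, we have

$$2^tg^t\le A-H\quad\text{on }\Delta^t. \tag{14}$$

Also $A(\omega^t)=2^tg^t(\omega^t)=V/N$ and $H(\omega^t)=0$. We claim that

$$A(\omega^s)<V/N,\qquad H(\omega^s)>0\qquad\text{if }s\not\equiv t\pmod G. \tag{15}$$

Increasing $s$ by $G$ preserves $A(\omega^s)$ and multiplies $H(\omega^s)$ by $\varphi_l$. It thus suffices to take $s=t+\sigma$ with $0<\sigma<G$. Let $q_i=(\sigma+i^2)\bmod G$ for $0\le i\le p$.

If $q_i=j^2$ with $0\le j\le p$, then $j^2-i^2$ is the unique representative $\sigma'\ne0$ of $\sigma$ in $[-p^2,p^2]$. The pair $(i,j)$ is determined by $j-i$, which has the sign and parity of $\sigma'$. Hence there are at most $(p+1)/2$ such pairs. As $1.01(p+1)/2<0.54W$, we obtain

$$NA(\omega^s)\le1.2\Bigl(1+\frac RW\Bigr)+(V-1.2)\Bigl(0.54+\frac RW\Bigr)=V-0.46(V-1.2)+\frac{VR}W<V .$$

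For the second inequality in (15), note that at most one $q_i$ is zero. Hence

$$\sum_iw_i\xi_{q_i}\ge1.2(W-0.02)/W>1.19 .$$

If $\sigma+p^2<G$, then $NH(\omega^s)>1.19-V/2>0$.

Otherwise, $N\hat y_{q_i}(\omega^s)/\varphi_l$ equals $w_i$ when $\sigma+i^2\ge G$, and $w_i/\varphi_l$ when $\sigma+i^2<G$. Indices of the first kind have $i\ge1$, so their $q_i$ differ by at least three. Indices of the second kind have $q_i>p^2$, and so $\xi_{q_i}>2^{-q_i}$. Therefore

$$NH(\omega^s)/\varphi_l\ge\sum_iw_i(\xi_{q_i}-2^{-q_i})>1.19-1.01\bigl(8/7+2^{-p^2}\bigr)>0 .$$

This proves (15).

*The feasible set.* The average $\bar\omega$ of $\omega^0,\dots,\omega^{G-1}$ satisfies $f<0$, and $A<V/N$ and $H>0$ for every $t$. Increasing $t$ by $G$ preserves $A$ and divides $H$ by $\varphi_l$. For small $\epsilon>0$, all these strict inequalities therefore hold on $Q=(1-\epsilon)\bar\omega+\epsilon\Delta^0$. Let $D=\operatorname{conv}(D_0\cup Q)$.

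On $D$, we have $H\ge0$ and $A\le V/N$, with $A=V/N$ only on the segment containing $\omega^t$. The function $g^t$ is not constant on this segment, since it vanishes at the limit point. By (14), $\omega^t$ is the unique maximizer of $g^t$ on $D\cap\Delta^t$. Its value is positive, whereas $\max_Df<0$. Thus the rule fails with the usual relaxation.

Finally, the affine functions $\ell^t=2^{-t}(A-H)$ have bounded coefficients, because $2^{-G}<\varphi_l$. By (14), the objective of (13) is at most $g^t(\omega^t)-\tau(M+\ell^t(o))$. For large $M$, every optimal solution along the path has $\tau=0$, and the same failure occurs. The argument is unchanged if a constant is added to $f$ and $\ell^t$ to make $f$ nonnegative on the initial simplex, as assumed in [6]. □

## 6 Concluding remark

For problem (1) under (A1)–(A3), a weight-based rule is convergent exactly when it satisfies (R1) and (R2). Such a rule may move the subdivision point within the face containing $\omega$, but it can never save a subsimplex. Saving one requires further information, such as the history of the path or the distances used in ω-k-section. By Theorem 5.2, this is true of symmetric bisection rules even for strictly convex maximization over polytopes of sufficiently high dimension.

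For polytopes alone, our result is an obstruction rather than a full characterization. It leaves open the cases of nonsymmetric rules, of small dimensions, and of strictly convex objectives with $k\ge3$.
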